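# On Weighted Densest $k$-Subgraph Mining and Exchange Search: Plateau Geometry and Smoothed Polynomial-Step Exact Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchanging a few vertices at a time is the basic way to improve a solution of the Densest $k$-Subgraph (D$k$S) problem or of graph bisection. We study how long this can take when the weight of every vertex pair is independently perturbed. For single swaps, the best previous bound on the number of moves was $n^{O(\log^{10}n)}$. We prove a polynomial bound for moves of any fixed size, under every starting point and every pivoting rule. If the weights lie in $[-1,1]$ and have densities at most $\phi$, then with probability at least $1-\delta$, every improving sequence that changes at most $r$ coordinates per move has length at most $(n\phi/\delta)^{C(r)}$. In this model, SWAP for graph bisection, bounded exchanges for weighted D$k$S, and $r$-FLIP for Max-Cut therefore have polynomial smoothed complexity. The bound follows from a landscape theorem: every nearly level, connected region of the perturbed objective has polynomial size.

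## 1 Introduction

The D$k$S problem asks for $k$ vertices spanning the largest total edge weight (Feige et al., 2001). Since it is NP-hard, practical methods look for local optima, and one wants to know how quickly they reach one exactly.

Lu, Sidiropoulos and Konar (2024) studied this question for a diagonally loaded relaxation of D$k$S. They combine Frank–Wolfe steps with steps that transfer mass between two vertices, and obtain finite convergence to an integral local maximizer. They also show that decreasing the loading $\lambda>1$ can only remove local maximizers, which favors small $\lambda$.

Their convergence argument uses the integrality of degrees in an unweighted graph. On a weighted graph, the loading acts as a stopping tolerance: a local maximizer of the relaxation may still be improved by swapping two vertices. Removing this tolerance leads to exact exchange search, whose moves can have arbitrarily small gains. Searches of this kind are hard in the worst case. For graph bisection, finding a swap-optimal solution is PLS-complete and can take exponentially many moves (Schäffer and Yannakakis, 1991).

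Smoothed analysis (Spielman and Teng, 2004) asks whether this behavior survives small random perturbations. When all pairs are perturbed, Angel et al. (2017) proved a polynomial bound for moves that flip one coordinate. Under a cardinality constraint, however, every move changes at least two. For that case, Chen et al. (2024) proved the bound $\phi\,n^{O(\log^{10}n)}$. To our knowledge, the following questions have remained open.

- **Swaps:** Is the smoothed number of improving swaps polynomial?
- **Larger Moves:** What happens when a move changes three or more coordinates? If only the edges of a given graph are perturbed, such moves can take superpolynomial time (Michel and Scott, 2023).

**Contributions:** We answer both questions when all pairs are perturbed and the move size $r$ is fixed.

- **Landscape Analysis:** With high probability, every self-avoiding walk whose moves barely change the objective has polynomial length (Theorem 3.1). Hence all plateaus have polynomial size (Corollary 3.2).
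- **Convergence Analysis:** With high probability, every improving sequence has polynomial length (Theorem 4.1). This covers weighted D$k$S, graph bisection and Max-Cut (Corollaries 4.2 and 4.3).
- **Counting Method:** The earlier analyses take a union bound over move sequences whose gains have large rank. We count certificates recursively along a tree, and need no independence between different branches (Lemma 3.4).

The exponent that we obtain is large. Our bounds are tail bounds, in the sense of polynomial smoothed complexity of Beier and Vöcking (2006). We do not prove that the expected number of moves is polynomial.

## 2 Problem Formulation and Exchange Optimality

Let $n\ge2$, and let $W=(w_{uv})$ be a symmetric matrix with zero diagonal and entries in $[-1,1]$. Weighted D$k$S is

$$\max\Big\{\tfrac12x^{\mathsf T}Wx:\ x\in\{0,1\}^n,\ \textstyle\sum_i x_i=k\Big\},\tag{1}$$

and its diagonally loaded relaxation is

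$$\max\Big\{g(x)=\tfrac12x^{\mathsf T}(W+\lambda I)x:\ x\in[0,1]^n,\ \textstyle\sum_i x_i=k\Big\}.\tag{2}$$

A *$q$-exchange* replaces at most $q$ selected vertices by equally many unselected ones. A feasible point of (1) is *$q$-exchange optimal* if no $q$-exchange improves it. The next lemma is the weighted form of calculations of Lu et al. (2024).

**Lemma 2.1.** *Let $\lambda>1$. Any feasible point of (2) can be made integral by at most $n$ two-coordinate steps that do not decrease $g$. Every $1$-exchange optimal point is a strict local maximizer of (2).*

*Proof.* A non-integral point has two fractional coordinates $i,j$, which we order so that $\nabla_ig\ge\nabla_jg$. Moving by $\tau(e_i-e_j)$, with $\tau=\min\{1-x_i,x_j\}$, makes one of them integral. It changes $g$ by $\tau(\nabla_ig-\nabla_jg)+(\lambda-w_{ij})\tau^2\ge0$.

Now let $x$ be $1$-exchange optimal, with $x_i=1$ and $x_j=0$. Then $(Wx)_j-(Wx)_i-w_{ij}\le0$, so $\nabla_ig-\nabla_jg\ge\lambda-w_{ij}>0$. Thus $g$ decreases at first order along every edge of the polytope leaving $x$. ∎

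**The perturbation model.** From now on, the entries $w_{uv}$ with $u<v$ are independent and have densities on $[-1,1]$ bounded by $\phi\ge1$. The densities are otherwise arbitrary. This is the model of Angel et al. (2017) and Chen et al. (2024). We consider all the objectives

$$f_h(x)=\tfrac12x^{\mathsf T}Wx+h^{\mathsf T}x,\qquad x\in\{0,1\}^n,\quad\|h\|_\infty\le n.$$

Our results hold for all such $h$ simultaneously, so $h$ may depend on $W$.

Write $d$ for Hamming distance. An *$r$-walk with $T$ moves* is a sequence of distinct points $x_0,\dots,x_T\in\{0,1\}^n$ with $d(x_t,x_{t+1})\le r$. It is *$\varepsilon$-flat* if $|f_h(x_{t+1})-f_h(x_t)|\le\varepsilon$ for all $t$. It is *improving* if $f_h$ strictly increases along it.

## 3 Analyzing the Optimization Landscape

**Theorem 3.1 (No Long Flat Walks).** *For every $r\ge1$ there is an integer $C=C(r)$ with the following property. Let $\delta\in(0,1)$ and $\varepsilon=(\delta/(n\phi))^C$. In the perturbation model, with probability at least $1-\delta$, no objective $f_h$ has an $\varepsilon$-flat $r$-walk with $n^C$ moves.*

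Call a set *$r$-connected* if it becomes a connected graph when its points at distance at most $r$ are joined.

**Corollary 3.2 (Plateaus).** *Take $C$ and $\varepsilon$ from Theorem 3.1 for move size $3r$. With probability at least $1-\delta$, every $r$-connected set on which some $f_h$ varies by at most $\varepsilon$ has at most $n^C$ points.*

*Proof.* The vertices of a connected graph can be ordered so that consecutive ones are at graph distance at most three (Karaganis, 1968). This ordering is an $\varepsilon$-flat $3r$-walk. ∎

To prove Theorem 3.1, we define certificates of flatness and show that efficient ones are unlikely to exist. We then extract an efficient certificate from every long flat walk.

### 3.1 Certificates

Fix $r$ and $\varepsilon\in(0,1]$. A *site* is a pair $(p,\sigma)$, where $p\in\mathbb Z^n$ is its position and $\sigma\in\{0,\pm1\}^n$ has at most $r$ nonzero entries. A *record* for a vertex $v$ is a triple $(v,p,\eta)$, where $p$ is the position of a site and $\eta\in\varepsilon\mathbb Z\cap[-2n,2n]$. Records represent rounded gradient entries. The idea of rounding these entries is due to Angel et al. (2017).

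A site $(p,\sigma)$, together with one record $(v,p_v,\eta_v)$ for each $v\in\operatorname{supp}\sigma$, defines the *move inequality*

$$\Big|\sum_{v\in\operatorname{supp}\sigma}\sigma_v\big(\eta_v+(W(p-p_v))_v\big)+\tfrac12\sigma^{\mathsf T}W\sigma\Big|\le(r+1)\varepsilon.\tag{3}$$

Two records $(v,p,\eta)$ and $(v,p',\eta')$ define the *comparison inequality*

$$\big|\eta-\eta'-(W(p-p'))_v\big|\le(r+1)\varepsilon.\tag{4}$$

In both expressions, each variable $w_{uv}$ has an integer coefficient. The pair $\{u,v\}$ *occurs* in the inequality if this coefficient is nonzero.

**Definition 3.3 (Certificate).** A certificate is a finite expression built from the following rules. It carries lists of sites, records and inequalities.

1. **Leaf.** Create one site $(0,\sigma)$.
2. **Join.** Take two certificates, a site of each, and a vector $z\in\{0,\pm1\}^n$. Translate the second certificate so that the two chosen positions differ by $z$, and concatenate the lists.
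3. **Guess.** Add a record.
4. **Solve.** Choose a site $(p,\sigma)$ and $v\in\operatorname{supp}\sigma$. Add a record $(v,p,\eta)$ and a move inequality for this site that uses the new record.
5. **Test.** Add one inequality formed from the existing sites and records. Some pair, called its *pivot*, must occur in it and in no inequality already on the list.

The *type* of a certificate is $(s,a,b)$. Its *size* $s$ is the number of rule applications plus the sum of $\|z\|_1$ over its joins. The numbers $a$ and $b$ count its guesses and tests. It is *valid* if $W$ satisfies all its inequalities.

The Join rule puts no condition on the inequalities of its two parts. The number of tests can therefore be much larger than the rank of the whole system. Each test nevertheless contributes a factor $\varepsilon$ to the following count.

**Lemma 3.4 (Counting).** *Let $N\ge5n+2r+3$ be an integer and $K=N^{r+11}\phi/\delta$. With probability at least $1-\delta$, for every type $(s,a,b)$ with $s<N$, there are at most $K^s\varepsilon^{b-a}$ valid certificates of that type.*

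*Proof.* See Appendix A. ∎

### 3.2 Clusters

Fix an $\varepsilon$-flat $r$-walk with $T\ge2$ moves. When measuring distances, we identify the move $t\in\{0,\dots,T-1\}$ with the point $x_t$. Let $F_t$ be the set of coordinates it changes, and put $V(S)=\bigcup_{t\in S}F_t$.

All certificates that we construct use the sites $(x_t,x_{t+1}-x_t)$, up to a common translation of positions. The record for $v$ at $x_t$ is always $(Wx_t+h)_v$, rounded toward zero to a multiple of $\varepsilon$. Such certificates are automatically valid, because

$$f_h(x+\sigma)-f_h(x)=\sigma^{\mathsf T}(Wx+h)+\tfrac12\sigma^{\mathsf T}W\sigma .$$

Our goal is to make $b-a$ a constant fraction of $s$.

Consider a binary tree whose leaves form a set $S$ of moves. Its *length* $\ell$ is the sum, over internal nodes, of the least distance between a leaf of one child and a leaf of the other. Following the tree with Leaf and Join gives a certificate of size less than $2|S|+\ell$.

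Suppose that leaves have level $0$, internal nodes have positive integer levels, and levels do not decrease toward the root. An *$i$-block* is a maximal subtree whose root has level at most $i$. Put $\rho_i=20^ir$.

**Definition 3.5 (Cluster).** Such a tree is a *cluster* if $\ell\le5r|S|$ and, for every $i\ge0$:

- **(C1)** Each $i$-block has diameter at most $3\rho_i$.
- **(C2)** Each $(i+1)$-block contains at most $150$ $i$-blocks.
- **(C3)** Each Hamming ball of radius $\rho_i$ meets at most $50$ $i$-blocks.

We refer to a cluster by its leaf set. Clusters exist near every move and at every available scale.

**Lemma 3.6 (Existence of Clusters).** *Let $t$ be a move and $m\ge1$ an integer, and suppose that some move is at distance at least $m$ from $t$. There are a cluster $S_{t,m}$ with $|S_{t,m}|\ge m/(2r)$ and a set $\Phi_{t,m}$ of at most $500rm$ coordinates such that, for each $t'\in S_{t,m}$, both $x_{t'}$ and $x_{t'+1}$ agree with $x_t$ outside $\Phi_{t,m}$.*

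*Proof.* See Appendix B. ∎

A cluster whose moves involve few vertices already gives an efficient certificate.

**Lemma 3.7 (Clusters with Few Vertices).** *There are $c,c'>0$, depending only on $r$, such that every cluster with $|V(S)|\le c|S|$ yields a valid certificate with $s\le(5r+4)|S|$ and $b-a\ge c'|S|$.*

*Proof.* See Appendix C. ∎

### 3.3 Separating Clusters by Coordinates

If no cluster has few vertices, we combine many clusters.

**Definition 3.8 (Separated Tree).** A *separated tree* is a binary tree with clusters as its leaves, in which each internal node has a *separating coordinate*. This coordinate equals $0$ in both $x_t$ and $x_{t+1}$ for every move $t$ below one child. It equals $1$ in both for every move below the other child.

The *mass* $\mu$ is the total number of moves in the clusters. The *length* $\ell$ is the sum of the least distances between the two children of each internal node. It excludes the lengths inside the clusters.

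The clusters of a separated tree are disjoint, so $\mu\le T$.

**Lemma 3.9 (Separation).** *There is $C_0=C_0(r)$ such that the walk has a separated tree with $\ell\le C_0\mu$ and $\mu\ge n^{-C_0}\sqrt T$.*

*Proof.* See Appendix D. ∎

**Lemma 3.10 (Extraction).** *There are $\gamma\in(0,1]$ and an integer $C_1$, depending only on $r$, such that every $\varepsilon$-flat $r$-walk with $T=n^{C_1}$ moves yields a valid certificate with $s\le T/\gamma$ and $b-a\ge\gamma s$.*

*Proof.* By Lemma 3.7, we may assume that $|V(S)|>c|S|$ for every cluster. Choose $C_1$ so that Lemma 3.9 gives a separated tree of mass $\mu\ge2rn/c$.

In each of its clusters $S$, join the sites and then scan the moves. Whenever a move contains vertices with no record, use Guess for all but one of them and Solve for the last. This creates one record for each vertex of $V(S)$. At least $|V(S)|/r$ of these records come from Solve. With $P=\sum_S|V(S)|$, we get $c\mu<P\le r\mu$ and $a\le P-P/r$.

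Now join these certificates along the separated tree. At a node with separating coordinate $u$, test one comparison inequality for each vertex $v$ that has a record on both sides, using one record from each side.

We claim that $\{u,v\}$ is a pivot for this test.

- No move below the node changes $u$. Hence $u$ has no record and $u\ne v$.
- The two positions differ at $u$, so $\{u,v\}$ occurs in the test.
- Within either child, $u$ is constant and has no record. Thus no pair containing $u$ occurs there.
- The test for another vertex $v'$ at this node involves only pairs containing $v'$, and $v'\notin\{u,v\}$.

A vertex belonging to $j\ge1$ of the sets $V(S)$ is tested $j-1$ times. Hence $b\ge P-n$, and

$$b-a\ge P/r-n\ge c\mu/(2r).$$

Finally, $s\le2\mu+5r\mu+C_0\mu+2P\le(7r+2+C_0)\mu$ and $\mu\le T$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.4 with $N=\lceil n^{C_1}/\gamma\rceil+5n+2r+3$. For a sufficiently large integer $C=C(r)\ge C_1$, the value $\varepsilon=(\delta/(n\phi))^C$ satisfies $K\varepsilon^\gamma\le1/2$.

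On the event of Lemma 3.4, any type with $s<N$ and $b-a\ge\gamma s$ has at most $2^{-s}<1$ valid certificates, and so has none. By Lemma 3.10, there is no $\varepsilon$-flat $r$-walk with $n^{C_1}$ or more moves. The event depends only on $W$, so this holds for all $h$. ∎

## 4 Exchange Search: Algorithm and Convergence Analysis

### 4.1 Algorithm Description

Algorithm 1 accepts any feasible point of the relaxation, such as a Frank–Wolfe iterate. We place no restriction on how that point or the exchanges are chosen.

**Algorithm 1** (Exact exchange search for weighted D$k$S).

*Input:* $W$, $k$, $\lambda>1$, an integer $q\ge1$, and a feasible point $x$ of (2).

1. Make $x$ integral by the steps of Lemma 2.1.
2. While an improving $q$-exchange exists, perform any one.
3. Return $x$.

### 4.2 Global Convergence Analysis

**Theorem 4.1 (Polynomial Convergence).** *For every $r\ge1$ there is $C'=C'(r)$ such that the following holds in the perturbation model for all $\delta\in(0,1)$. With probability at least $1-\delta$, every improving $r$-walk of every $f_h$ has at most $(n\phi/\delta)^{C'}$ moves.*

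*Proof.* On the event of Theorem 3.1, any $n^C$ consecutive improving moves include one of gain greater than $\varepsilon$. The range of $f_h$ has length at most $3n^2$. So there are at most $n^C(3n^2/\varepsilon+1)$ moves. ∎

**Corollary 4.2 (Weighted D$k$S).** *Fix $q$. In the perturbation model, with probability at least $1-\delta$, every execution of Algorithm 1, for every $k$, makes at most $(n\phi/\delta)^{C'(2q)}$ exchanges. Its output is $q$-exchange optimal, is a strict local maximizer of (2), and has $g$-value at least that of the input.*

*Proof.* Apply Theorem 4.1 with $h=0$ and $r=2q$, together with Lemma 2.1. On integral feasible points, $g=f_0+\lambda k/2$. ∎

**Corollary 4.3 (Bisection and Max-Cut).** *Fix $r\ge2$. In the perturbation model, each of the following algorithms makes at most $(n\phi/\delta)^{C'(r)}$ moves with probability at least $1-\delta$, for all starting points and pivoting rules:*

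- *SWAP for minimum bisection, which exchanges one vertex from each side;*
- *$r$-FLIP for Max-Cut, which moves at most $r$ vertices at a time.*

*Proof.* The weight of the cut defined by $x$ is $-2f_h(x)$, where $h=-\frac12W\mathbf 1$. Apply Theorem 4.1 to $W$ for minimization and to $-W$ for maximization. ∎

## 5 Related Work

**Single-Coordinate Moves:** For Max-Cut, Elsässer and Tscheuschner (2011) proved a polynomial smoothed bound on graphs of logarithmic degree. Etscheid and Röglin (2017) obtained a quasi-polynomial bound on all graphs from the rank of the gains, and Chen et al. (2020) improved it. On complete graphs, Bibak et al. (2021) improved the polynomial bound of Angel et al. (2017). For $r=1$, these two complete-graph bounds are quantitatively much better than ours. Giannakopoulos et al. (2022) give a general criterion for polynomial bounds, which covers many problems with bounded interaction.

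**Exchange Moves:** The closest work is Chen et al. (2024), which treats SWAP and 2-FLIP through cycles of moves. Their quasi-polynomial bound is linear in $\phi$ and also holds in expectation. Our pivots play the role of their witness edges, but a pivot has to be new only within its own subtree. The random coordinate sampling in Appendix D is the hashing scheme of Indyk and Motwani (1998). The lower bound of Michel and Scott (2023) shows that Theorem 4.1 fails for $r=3$ if only the edges of an arbitrary graph are perturbed.

## 6 Conclusion

When all pairwise weights are perturbed, a binary quadratic objective has only polynomial-size plateaus with high probability. Every local search with moves of bounded size then reaches an exact local optimum in polynomially many moves. This gives an exact convergence guarantee for weighted D$k$S and replaces the quasi-polynomial bound for SWAP by a polynomial one. Finding a small exponent and bounding the expected number of moves remain open.

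## A Proof of Lemma 3.4

The set of certificates of a given type is finite and does not depend on $W$. Let $Z(s,a,b)$ be the number that are valid.

Fix a type with $s<N$ and a pair $e$. Consider the certificates of this type whose last rule is a test for which $e$ is a pivot. Let $Y_e$ count those that are valid. Let $X_e$ count those that are valid once the last rule is removed.

By the pivot condition, $X_e$ is determined by the weights other than $w_e$. Given those weights, the last inequality confines $w_e$ to an interval of length at most $2(r+1)\varepsilon\le N\varepsilon$. The conditional expectation of $Y_e$ is therefore at most $N\phi\varepsilon X_e$. By Markov's inequality,

$$Y_e\le N^6\phi\varepsilon X_e/\delta\tag{5}$$

except with probability at most $\delta/N^5$. There are at most $N^5$ choices of $(s,a,b,e)$. So with probability at least $1-\delta$, inequality (5) holds for all of them.

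On this event we induct on $s$. Put $Q=K^{s-1}\varepsilon^{b-a}$, and count valid certificates according to their last rule. Each list has fewer than $N$ members.

- **Leaf.** Here $Q=1$, and there are at most $(2n+1)^r\le N^rQ$ certificates.
- **Join.** There are at most $N^4$ choices for $\|z\|_1$ and the type of the first part. These determine the type of the second part. There are at most $N^2$ choices of sites and $(2n)^{\|z\|_1}\le K^{\|z\|_1}$ choices of $z$. Both parts must be valid, so induction bounds the total by $N^6Q$.
- **Guess.** There are at most $n\cdot N\cdot5n/\varepsilon\le N^3/\varepsilon$ possible records. The total is at most $(N^3/\varepsilon)Z(s-1,a-1,b)\le N^3Q$.
- **Solve.** There are at most $N^{r+1}$ choices of the site, the vertex and the other records. The new value $\eta$ has coefficient $\pm1$ in (3). For the given $W$, at most $2r+3\le N$ values satisfy that inequality. The total is at most $N^{r+2}Q$.
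- **Test.** A certificate can be extended by at most $N^{r+1}+N^2\le N^{r+2}$ inequalities. Thus $X_e\le N^{r+2}Z(s-1,a,b-1)\le N^{r+2}Q/\varepsilon$. Summing (5) over $e$ bounds the total by $N^{r+10}\phi Q/\delta$.

The sum is at most $5N^{r+10}\phi Q/\delta\le KQ$, which completes the induction. ∎

## B Proof of Lemma 3.6

Take the move closest to $t$ in time among those at distance at least $m$ from $t$. Let $I$ be the interval of moves with these two as its endpoints. Every move of $I$ lies within distance $m+r$ of $t$.

### B.1 Atoms

An *atom* consists of an interval $[e,o]\subseteq I$, a binary tree of length $\ell$ on a nonempty set $S\subseteq[e,o]$, and a weight $\omega$, such that

$$\operatorname{diam}(S\cup\{e,o\})+r\le\omega,\qquad \ell+d(e,S)+d(o,S)+r+4\omega\le5r|S|.\tag{6}$$

A single move is an atom of weight $r$.

Atoms on adjacent intervals $[e,o]$ and $[o+1,o']$ can be *concatenated* by joining their trees and adding their weights. The new join has length at most $d(o,S)+r+d(o+1,S')$. Adding the inequalities (6) for the two atoms shows that the result is again an atom.

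### B.2 Construction

At the start of round $j$, we have a sequence of *$j$-atoms* whose intervals partition $I$ and whose weights lie in $[\rho_j,3\rho_j)$. The $0$-atoms are the single moves. Every join made in round $j$ receives level $j+1$. Write $\rho=\rho_j$. The round has two phases.

**Forming hubs.** Call a $j$-atom *free* while it remains a separate member of the sequence. Repeat the following step for as long as there are a point $z$ and $50$ free atoms, each with a leaf within distance $\rho$ of $z$.

Find the first and the last free atoms that have a leaf within $6\rho$ of $z$. Replace these two, and all members of the sequence between them, by one *hub*. Its interval is the union of the replaced intervals, and its weight is $20\rho$. Its tree is obtained by successively joining the trees of the $50$ chosen atoms. All other leaves in the interval are discarded, including those of earlier hubs.

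We check that the hub is an atom. Its leaves lie within $4\rho$ of $z$, and its endpoints lie within $9\rho$ of $z$. This gives the first inequality of (6). Each of the $49$ new joins has length at most $2\rho$, and each endpoint is within $10\rho$ of a leaf. Indexing the chosen atoms by $i$, the left side of the second inequality is at most

$$\sum_i\ell_i+98\rho+20\rho+\rho+80\rho\le\sum_i(\ell_i+4\omega_i)\le5r\sum_i|S_i|.$$

**Grouping.** Every member of the sequence now has weight at most $20\rho$. If the total weight is less than $20\rho$, concatenate all members and stop.

Otherwise, scan the sequence and close a group whenever its weight reaches $20\rho$. Add any remainder to the last group. The groups have weights in $[20\rho,60\rho)$, and their concatenations are the $(j+1)$-atoms.

By (6), the total weight is at most $5r|I|/4$, so the construction stops.

### B.3 Properties

The $j$-blocks of the final tree are the surviving $j$-atoms. Beyond the last round, the only block is the whole tree. Thus (6) gives (C1), as well as the length bound for every block.

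A group has weight less than $60\rho$. A free atom has weight at least $\rho$, and a hub contains $50$ atoms and has weight $20\rho$. This gives (C2).

For (C3), note that a hub with center $z$ has all its leaves within $4\rho$ of $z$. Every atom that is still free after this hub is formed has all its leaves farther than $6\rho$ from $z$. So a ball of radius $\rho$ that meets a surviving hub meets no other surviving hub and no remaining free atom. A ball that meets no surviving hub meets fewer than $50$ atoms, because the first phase has ended.

The endpoints of $I$ are at distance at least $m$. By (6), the final tree has at least $4m/(5r)$ leaves. Let $S_{t,m}$ be an $i$-block with at least $m/(2r)$ leaves, with $i$ as small as possible. It is a cluster, and (C2) gives $|S_{t,m}|\le75m$.

The closest pairs at its internal nodes form a spanning tree of its leaves. Hence at most $\ell\le5r|S_{t,m}|$ coordinates vary among these leaves. Let $\Phi_{t,m}$ consist of these coordinates, the set $V(S_{t,m})$, and the coordinates in which one fixed leaf differs from $x_t$. Then

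$$|\Phi_{t,m}|\le6r\cdot75m+m+r\le500rm.\qquad∎$$

## C Proof of Lemma 3.7

### C.1 Rows and Columns

Put each vertex independently into a row set $\mathcal R$ or a column set $\mathcal C$, with equal probabilities. Let $d_{\mathcal C}$ be Hamming distance restricted to $\mathcal C$. Call $t\in S$ *exceptional for* $y\in S$ if $d_{\mathcal C}(t,y)<d(t,y)/4$. By Hoeffding's inequality, this has probability at most $e^{-d(t,y)/8}$.

By (C2) and (C3), at most $50\cdot150^i$ leaves lie within $\rho_i$ of $y$. The expected number of moves exceptional for $y$ is therefore at most the absolute constant

$$E_0=50+\sum_{i\ge1}50\cdot150^i\,e^{-20^{i-1}/8}.$$

Put $E=\lceil2^{r+1}E_0\rceil$. Call $y$ *eligible* if $F_y\subseteq\mathcal R$ and at most $E$ moves are exceptional for it. By Markov's inequality, this has probability at least $2^{-r}-2^{-r-1}$. Fix a partition with at least $2^{-r-1}|S|$ eligible moves.

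At most $E+1$ eligible moves share any one projection onto $\mathcal C$, because the points of the walk are distinct. Set

$$M=2r(E+1)2^{4r},\qquad c=2^{-r-2}/M.$$

### C.2 Building the Certificate

We process the tree from the leaves upward. At each node we maintain:

- a certificate whose sites are the leaves below the node;
- a set $O\subseteq\mathcal R$ of *open* vertices, each with one designated record at an eligible move, called its *reference*;
- a *pool* of eligible moves $t$ with $F_t\not\subseteq O$.

All tests will be move inequalities for moves with $F_t\subseteq O$, using the designated records. In particular,

$$\text{no pair }\{v,u\}\text{ with }v\in\mathcal R\setminus O\text{ and }u\in\mathcal C\text{ occurs in the certificate.}\tag{7}$$

We keep the pool *sparse*: for every nonempty vertex set $D$ disjoint from $O$, fewer than $M|D|$ pool moves satisfy $F_t\setminus O\subseteq D$. By Hall's theorem, each pool move can then be assigned an *owner* in $F_t\setminus O$ so that no vertex owns more than $M$ moves.

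At a leaf, $O$ is empty, and the pool contains the move if it is eligible. At an internal node, join the two certificates and take the union of their open sets. If a vertex is open in both, designate either record. Then start with an empty pool and insert the moves of the two old pools one at a time, as follows.

**If $F_t\subseteq O$:** test the move inequality of $t$ if it has a pivot. Otherwise *reject* $t$. In either case, $t$ is not considered again.

**If $F_t\not\subseteq O$:** add $t$ to the pool. If sparsity fails, take an inclusion-maximal violating set $D$. Exactly $M|D|$ pool moves satisfy $F_t\setminus O\subseteq D$, since the pool was sparse before this insertion. Open every vertex of $D$ by a guess, and remove these moves from the pool. The remaining pool is sparse by the maximality of $D$.

We next show how to choose the references so that at least $2|D|$ of the removed moves can be tested.

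Just before the opening, each $D'\subseteq D$ contains $F_t\setminus O$ for at most $M|D'|$ of these moves. Hall's theorem therefore assigns to each $v\in D$ exactly $M$ moves containing it. Order $D$ at random, and retain a move if its assigned vertex is the last vertex of $F_t\cap D$. Each move is retained with probability at least $1/r$. So for some order at least $M|D|/r$ moves are retained, and at least $|D|/(2r)$ vertices retain at least $M/(2r)$ moves each.

The retained moves of such a vertex $v$ have at least $2^{4r}$ distinct projections onto $\mathcal C$. Among them we can find moves $y_0,\dots,y_{4r}$, with columns $u_1,\dots,u_{4r}$, such that $y_0,\dots,y_{i-1}$ agree at $u_i$ and $y_i$ differs from them there. To do so, split the projections by a nonconstant column, take the last move from the smaller side, and recurse on the larger side.

Make $y_0$ the reference of $v$. For the remaining vertices of $D$, take any assigned move as the reference. Now go through the vertices of the first kind in the chosen order, testing $y_1,\dots,y_{4r}$ for each.

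The pair $\{v,u_i\}$ occurs in the test of $y_i$. It did not occur before the opening, by (7). It does not occur in the tests for earlier vertices, whose retained moves contain neither $v$ nor $u_i$. It does not occur in the tests of $y_1,\dots,y_{i-1}$, which agree with the reference at $u_i$. So it is a pivot, and we obtain at least $2|D|$ tests.

These openings are the only guesses, and each move is tested at most once. The final certificate therefore satisfies

$$2a\le b\le|S|,\qquad s\le2|S|+5r|S|+a+b\le(5r+4)|S|.\tag{8}$$

### C.3 Counting Rejections

Suppose that $t$ is rejected at a node $A$. Let $v$ be its owner in the pool of the child it came from. Then $v$ is not open in that child, but is open when $t$ is rejected. Either $v$ was opened at $A$, or $v$ is open in the other child.

The first case accounts for at most $2Ma$ rejections in total. In the second case, call the pair $(v,A)$ *blocked*. Each blocked pair accounts for at most $M$ rejections. We show that the number $B$ of blocked pairs is $O_r(b)$.

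For $v\in\mathcal R$, let $U_v(A)$ be the set of columns $u$ for which $\{v,u\}$ occurs in the certificate after $A$ is processed. Let $(v,A)$ be blocked, with rejected move $t$, and let $y$ be the reference of $v$. For a column $u$, the coefficient of $w_{vu}$ in the move inequality of $t$ is $\pm(x_t-x_y)_u$. Since there was no pivot,

$$d_{\mathcal C}(t,y)\le|U_v(A)|.\tag{9}$$

Call $(v,A)$ *special* if $v$ is opened at $A$, or is open in both children of $A$, or belongs to a move tested at $A$. There are $a$ pairs of the first kind. There are at most $a$ of the second kind, since the nodes where $v$ is open form a tree whose leaves are its openings. There are at most $rb$ of the third kind. By (8), there are at most $(r+1)b$ special pairs.

Suppose that $v$ is open at $A$ and $(v,A)$ is not special. Then $v$ is open in exactly one child, and inherits both its reference and its set $U_v$ from that child. These nodes thus form upward paths, each starting immediately above a node $Z$ for which $(v,Z)$ is special.

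Fix one such path. Let $y$ be its reference, $U=U_v(Z)$, and $j$ the level of $Z$. At each blocked node of the path, the child not containing $y$ contains a move $t$ satisfying (9). These children are disjoint. Since $y$ is eligible, all but at most $E$ of these moves satisfy $d(t,y)\le4|U|$.

Let $i\ge j$ be the least integer with $\rho_i\ge4|U|$. Then $i-j\le4|U|/\rho_j$. By (C2), the path has at most $150(i-j+1)$ nodes of level at most $i$. At a node of higher level, each child is a union of $i$-blocks. By (C3), at most $50$ of these disjoint children meet the ball of radius $\rho_i$ around $y$. Counting $Z$ as well, we find at most

$$E+201+600\,|U_v(Z)|/\rho_j$$

blocked pairs.

It remains to sum the last term. By (C1), a test made at a node of level $j'$ involves at most $3r\rho_{j'}$ row–column pairs. It contributes to the sets $U_v(Z)$ only when $Z$ is that node or one of its ancestors. There are at most $150$ such nodes of each level. Hence

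$$\sum_Z\sum_{v\in\mathcal R}\frac{|U_v(Z)|}{\rho_{\operatorname{level}(Z)}}\le b\cdot3r\cdot150\sum_{i\ge0}20^{-i}\le500rb.$$

It follows that $B\le\big((r+1)(E+201)+300000r\big)b$.

### C.4 Completing the Proof

Every eligible move is removed at an opening, tested on insertion, rejected, or left in the final pool. Therefore

$$2^{-r-1}|S|\le Ma+b+(2Ma+MB)+M|V(S)|.$$

If $|V(S)|\le c|S|$, the last term is at most $2^{-r-2}|S|$. The other terms on the right sum to $O_r(b)$. So $b\ge2c'|S|$ for some $c'=c'(r)>0$, and (8) gives $b-a\ge c'|S|$. ∎

## D Proof of Lemma 3.9

Put

$$R_0=40000r,\qquad R_i=2^iR_0,\qquad\kappa=24rR_0,\qquad\theta_i=8^{-i}(n+1)^{-R_0/2}.$$

Define the *surplus* of a separated tree as $\Psi=\kappa\mu-\ell$. By Lemma 3.6, the tree consisting of the single cluster $S_{t,2^i}$ has surplus at least $12R_i$.

**Claim.** *Let $Y$ be a nonempty set of moves contained in a ball of radius $R_i$. There is a separated tree of surplus at least $\theta_i\sqrt{|Y|}$ whose clusters all have the form $S_{t,2^j}$ with $t\in Y$ and $j\le i$.*

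We use induction on $i$, and for fixed $i$ on $|Y|$. If $i=0$, then $|Y|\le(n+1)^{R_0}$, so one cluster $S_{t,1}$ suffices. It exists because $T\ge2$.

Let $i\ge1$ and $R=R_i$. If some ball of radius $R/2$ contains at least $|Y|/64$ moves of $Y$, apply the claim for $i-1$ to those moves. The resulting surplus is at least $\theta_{i-1}\sqrt{|Y|/64}=\theta_i\sqrt{|Y|}$.

Otherwise, each $t\in Y$ has fewer than $|Y|/64$ moves of $Y$ within distance $R/2$. In particular, $S_{t,2^j}$ exists for all $j\le i$. The set $\Phi_t=\bigcup_{j\le i}\Phi_{t,2^j}$ has size at most $1000r\,2^i=R/40$.

Mark each coordinate independently with probability $10/R$. Partition $Y$ into classes according to the values on the marked coordinates. Two moves at distance greater than $R/2$ fall in the same class with probability at most $e^{-5}$. So the class of a given $t$ has expected size at most

$$(1/64+e^{-5})|Y|<|Y|/40.$$

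With probability at least $3/4$, this class has size at most $|Y|/10$. With probability at least $3/4$, no coordinate of $\Phi_t$ is marked. Fix marks for which both properties hold for at least half of $Y$.

Keep only these moves, and let $Y_1,\dots,Y_p$ be the resulting nonempty classes. Then

$$\sum_\nu\sqrt{|Y_\nu|}\ge\frac{|Y|/2}{\sqrt{|Y|/10}}=\frac{\sqrt{10}}2\sqrt{|Y|}.$$

For each class, take the better of the tree given by induction and a single cluster $S_{t,2^i}$ with $t\in Y_\nu$. Its surplus satisfies

$$\Psi_\nu\ge\max\big\{12R,\ \theta_i\sqrt{|Y_\nu|}\big\}.$$

The sets $\Phi_t$ of the kept moves avoid the marks. Hence both endpoints of every move in this tree agree with the class $Y_\nu$ on all marked coordinates.

Different classes have different values on the marked coordinates. Split the family of classes by a marked coordinate on which they do not all agree, and recurse on both sides. This combines their trees into one separated tree.

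Every move in this tree is within $R/40$ of $Y$, so each of the $p-1$ new joins has length at most $3R$. Its surplus is at least

$$\sum_\nu(\Psi_\nu-3R)\ge\frac34\sum_\nu\Psi_\nu\ge\frac{3\sqrt{10}}8\,\theta_i\sqrt{|Y|}\ge\theta_i\sqrt{|Y|}.$$

This proves the claim.

Apply the claim to all $T$ moves with $i=\lceil\log_2n\rceil$. The surplus is positive, so $\ell\le\kappa\mu$. Moreover,

$$\mu\ge\frac\Psi\kappa\ge\frac{\sqrt T}{\kappa(2n)^3(n+1)^{R_0/2}}.$$

Both conclusions follow for a suitable $C_0=C_0(r)$. ∎
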